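# Sharp step sizes from sparse curvature for the alternating proximal gradient algorithm in partial sparse and partial group sparse optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the alternating proximal gradient (APG) algorithm for the Capped-$\ell_1$ relaxation of partial sparse and partial group sparse problems. Wu, Peng and Zhang proved that its whole sequence converges when the step sizes are below the inverse global Lipschitz constants of the partial gradients. We show that the global constants can be replaced by Lipschitz constants along sparse directions, with the sparsity level determined by the initial objective value. The algorithm is unchanged, and no convexity or lower restricted eigenvalue bound is assumed. The new condition consists of two inequalities, and counterexamples show that the constant in each is optimal. The theorem also covers the $\ell_0$, $\ell_p$, SCAD, MCP and lasso penalties. Under restricted strong convexity, the objective values approach a constant multiple of the global minimum at a dimension-free linear rate. For $p\times n$ Gaussian designs with sufficient regularization, the admissible step size grows from order $p/n$ to almost $1$, and the multiple is almost $1$.

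**Keywords** Partial sparse and partial group sparse optimization; Capped-$\ell_1$ relaxation; alternating proximal gradient algorithm; sparse Lipschitz constant; whole sequence convergence

**MSC(2010)** 90C26 · 90C46 · 65K05

## 1 Introduction

Some signals have one sparse part $x\in\mathbb R^n$ and one group sparse part $y\in\mathbb R^m$, divided into disjoint groups $y_{(1)},\dots,y_{(J)}$. For such signals, Wu, Peng and Zhang [20] introduced the problem

$$\min_{x,y}\ F_0(x,y):=f(x,y)+\lambda_1\|x\|_0+\lambda_2\|y\|_{2,0},\tag{1.1}$$

where $f$ is continuously differentiable, $\|x\|_0$ counts nonzero entries and $\|y\|_{2,0}$ counts nonzero groups. They relaxed it to

$$\min_{x,y}\ f(x,y)+\lambda_1\sum_{i=1}^n\min\Big\{1,\frac{|x_i|}{\alpha_1}\Big\}+\lambda_2\sum_{j=1}^J\min\Big\{1,\frac{\|y_{(j)}\|}{\alpha_2}\Big\},\tag{1.2}$$

with $\lambda_\nu,\alpha_\nu>0$ for $\nu=1,2$. Both problems have the form

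$$\min_{x,y}\ F(x,y):=f(x,y)+\sum_{i=1}^n\phi_1(|x_i|)+\sum_{j=1}^J\phi_2(\|y_{(j)}\|),\tag{1.3}$$

where $\phi_\nu:[0,\infty)\to[0,\infty)$ is nondecreasing and lower semicontinuous, and $\phi_\nu(0)=0$.

The convergence theorem [20, Theorem 5.8] states that the APG sequence for (1.2) has finite length and converges to a critical point. It assumes that $f$ is coercive, that $F$ has the Kurdyka–Łojasiewicz (KŁ) property, and that the step sizes satisfy $t_\nu<1/L_\nu$, where $L_\nu$ are global Lipschitz constants of the partial gradients. The last assumption is costly in sparse recovery. For least squares with a $p\times n$ matrix having unit columns, it forces $t_1<p/n$.

Global constants also govern the step sizes in the general theory [4, 8] and in the thresholding algorithm of [7]. The references [12, 18] use backtracking, whose standard analysis relies on local Lipschitz constants. For a quadratic loss these equal the global ones.

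Sparse curvature has been exploited in more restricted settings. The reference [11] treats a cardinality constraint, where a projection enforces sparsity. The references [2, 14] assume restricted strong convexity and a side constraint, and obtain convergence up to a statistical tolerance. The reference [1] enlarges the lasso step at iterations where the support does not grow. Closest to our work are [19, 21], which keep proximal gradient iterates sparse along a regularization path, using warm starts and both upper and lower restricted eigenvalue bounds.

In this paper we keep the APG algorithm and enlarge its range of step sizes. Let $L_\nu(s)$ be the Lipschitz constant along directions with at most $s$ nonzero groups, and let $\Delta\ge F(x^0,y^0)-\inf f$. For problem (1.2), Theorem 5.3 gives whole sequence convergence under the KŁ property whenever the initial level set is bounded and some integers $s_1,s_2$ satisfy

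$$t_\nu L_\nu(s_\nu)<1,\qquad t_\nu L_\nu(s_\nu)\,\Delta<s_\nu\min\Big\{\lambda_\nu,\frac{t_\nu\lambda_\nu^2}{2\alpha_\nu^2}\Big\}.\tag{1.4}$$

Taking $s_\nu$ large recovers [20, Theorem 5.8]. Smaller $s_\nu$ can allow step sizes that are larger by an unbounded factor, and neither inequality in (1.4) can be relaxed by a constant factor. To our knowledge, the corresponding result is new even for iterative soft or hard thresholding with a single block.

Section 2 contains the preliminaries. Section 3 proves the descent estimate and discusses stationary points. Section 4 relates problems (1.1) and (1.2). Section 5 establishes convergence, a global value bound and sharpness. Section 6 treats least squares, and Section 7 concludes.

## 2 Notations and preliminaries

**Notations:** We write $z=(x,y)$ and call $x$ and $y$ the two *blocks*. Each entry of $x$ is regarded as a group of size one. A block $u$ is *$s$-sparse* if at most $s$ of its groups $u_{(i)}$ are nonzero. The two sums in (1.3) are denoted by $P_1(x)$ and $P_2(y)$, and $P(z):=P_1(x)+P_2(y)$. Throughout, $\underline f:=\inf f>-\infty$. We omit the index $\nu$ when only one block is involved.

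**Definition 2.1** For an integer $s\ge1$, $L_1(s)$ is the smallest constant such that

$$|\langle\nabla_xf(x+u,y)-\nabla_xf(x,y),u'\rangle|\le L_1(s)\|u\|\|u'\|$$

for all $(x,y)$ and all $s$-sparse $u,u'$. The constant $L_2(s)$ is defined in the same way for the block $y$.

These constants are nondecreasing in $s$ and do not exceed the global ones. For $f=\frac12\|Ax+By-c\|^2$, the Cauchy–Schwarz inequality gives

$$L_1(s)=\max\{\|Au\|^2:\ \|u\|=1,\ u\text{ is }s\text{-sparse}\}.$$

The next lemma controls directions that need not be sparse. Its decomposition is the one behind the $k$-support norm [3, 15].

**Lemma 2.2** *Let $h$ be $f$ as a function of one block, with the other fixed, and let $L=L(s)<\infty$. Let $w_i\in[0,1]$ with $\sum_iw_i\le s$, and put $g=\nabla h(u)$.*

(i) *If $d_{(i)}=0$ whenever $w_i=0$, then*
$$h(u+d)\le h(u)+\langle g,d\rangle+\frac L2\sum_{w_i>0}\frac{\|d_{(i)}\|^2}{w_i}.$$

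(ii) $\sum_iw_i\|g_{(i)}\|^2\le2L\,(h(u)-\underline f)$.

*Proof* Since $s$ is an integer, the polytope of admissible weights has vertices with entries $0$ and $1$. Thus $w=\sum_a\pi_a\mathbf 1_{S_a}$, where $\pi_a>0$, $\sum_a\pi_a=1$ and $|S_a|\le s$.

(i). Put $d^a_{(i)}=d_{(i)}/w_i$ for $i\in S_a$, and $d^a_{(i)}=0$ otherwise. Then $d=\sum_a\pi_ad^a$. For $\xi\in[0,1]$, move from $u$ to $u+\xi d$ through the $s$-sparse increments $\xi\pi_ad^a$. Pairing each change of gradient with each vector $\pi_bd^b$ gives

$$\langle\nabla h(u+\xi d)-g,d\rangle\le\xi L\Big(\sum_a\pi_a\|d^a\|\Big)^2\le\xi L\sum_a\pi_a\|d^a\|^2=\xi L\sum_{w_i>0}\frac{\|d_{(i)}\|^2}{w_i}.$$

Integration over $\xi$ proves (i).

(ii). Let $g^a$ be the restriction of $g$ to $S_a$. By (i) with the weights $\mathbf 1_{S_a}$,

$$\underline f\le h(u-\xi g^a)\le h(u)-(\xi-L\xi^2/2)\|g^a\|^2\qquad(\xi>0).$$

Optimizing over $\xi$ gives $\|g^a\|^2\le2L(h(u)-\underline f)$. Multiply by $\pi_a$ and sum. □

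For $t>0$, define the proximal map of one group and two associated constants by

$$\operatorname{prox}(v):=\arg\min_u\Big\{\phi(\|u\|)+\frac{\|u-v\|^2}{2t}\Big\},\qquad \tau:=\inf_{r>0}\Big\{\frac r2+\frac{t\phi(r)}r\Big\},\qquad\theta:=\frac{\tau^2}{2t}.$$

The number $\tau$ is the usual threshold level of the penalty; see [22]. Set $\chi:=2$ if $\phi$ is convex and $\chi:=1$ otherwise. Then

$$t\phi(r)\ge\tau r-\frac{2-\chi}2r^2\ge\tau r-\frac{r^2}2\qquad(r\ge0).\tag{2.1}$$

For $\chi=1$ this follows from the definition of $\tau$. For $\chi=2$, the quotient $t\phi(r)/r$ is nondecreasing and tends to $\tau$ as $r\downarrow0$.

**Lemma 2.3** *Let $u^+\in\operatorname{prox}(v)$.*

(i) *$u^+=\xi v$ for some $\xi\in[0,1]$.*

(ii) *If $\|v\|<\tau$, then $u^+=0$.*

(iii) *If $\|v\|\ge\tau$, then $\phi(\|u\|)+\|u-v\|^2/(2t)\ge\theta$ for every $u$.*

*Proof* (i). A vector longer than $v$ has a larger proximal objective than $v$. For $v\ne0$, the closest vector to $v$ of a given norm is a nonnegative multiple of $v$.

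(ii). If $r=\|u\|>0$, then (2.1) gives $t\phi(r)+\frac12\|u-v\|^2-\frac12\|v\|^2\ge r(\tau-\|v\|)>0$.

(iii). Let $r=\|u\|$. If $r\le\tau$, then
$$t\phi(r)+\tfrac12\|u-v\|^2\ge\tau r-\tfrac12r^2+\tfrac12(\tau-r)^2=\tfrac12\tau^2.$$
If $r>\tau$, then $t\phi(r)\ge t\phi(\tau)\ge\frac12\tau^2$. □

For the Capped-$\ell_1$ penalty $\phi(r)=\lambda\min\{1,r/\alpha\}$, we have $\chi=1$ and

$$\tau=\min\Big\{\sqrt{2t\lambda},\frac{t\lambda}\alpha\Big\},\qquad\theta=\min\Big\{\lambda,\frac{t\lambda^2}{2\alpha^2}\Big\}.\tag{2.2}$$

Its proximal objective is the minimum of two strongly convex functions, minimized by $v$ and by the soft thresholding of $v$ at level $t\lambda/\alpha$. Comparing the two minimum values yields

$$\|u^+\|=\begin{cases}(\|v\|-\tau)_+,&\|v\|<\bar\tau,\\ \|v\|,&\|v\|>\bar\tau,\end{cases}\qquad \bar\tau:=\begin{cases}\tau,&t\lambda\ge2\alpha^2,\\ \alpha+\tau/2,&t\lambda<2\alpha^2.\end{cases}\tag{2.3}$$

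Both values occur when $\|v\|=\bar\tau$. In particular, $\|u^+-v\|\le\tau$. If $t\lambda\ge2\alpha^2$, then every nonzero $u^+$ has norm at least $2\alpha$.

We write $\widehat\partial$ and $\partial$ for the Fréchet and limiting subdifferentials.

**Definition 2.4** [4] The function $F$ has the *KŁ property* at $\bar z$ if there are $\eta>0$ and a continuous concave $\psi:[0,\eta)\to[0,\infty)$, of class $C^1$ on $(0,\eta)$ with $\psi(0)=0$ and $\psi'>0$, such that
$$\psi'(F(z)-F(\bar z))\operatorname{dist}(0,\partial F(z))\ge1$$
for all $z$ near $\bar z$ with $F(\bar z)<F(z)<F(\bar z)+\eta$.

Proper lower semicontinuous semialgebraic functions have this property at every point of $\operatorname{dom}\partial F$ [4, 8].

**Lemma 2.5** [4, Theorem 2.9] *Let $F$ be proper and lower semicontinuous. Suppose that there are $a,b>0$ and $q^{k+1}\in\partial F(z^{k+1})$ with*
$$F(z^{k+1})+a\|z^{k+1}-z^k\|^2\le F(z^k),\qquad\|q^{k+1}\|\le b\|z^{k+1}-z^k\|$$
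*for all $k$. Suppose that $z^{k_j}\to\bar z$ and $F(z^{k_j})\to F(\bar z)$ along a subsequence, and that $F$ has the KŁ property at $\bar z$. Then $z^k\to\bar z$ and $\sum_k\|z^{k+1}-z^k\|<\infty$.*

## 3 Proximal gradient steps and stationary points of problem (1.3)

A *block step* at $z$ replaces one block $u$ by a vector $u^+$ with $u^+_{(i)}\in\operatorname{prox}(u_{(i)}-tg_{(i)})$ for all $i$, where $g$ is the partial gradient of $f$ at $z$.

A block step may change every group, so sparse curvature does not apply to it directly. We give weight one to each group that is nonzero after the step, and a possibly fractional weight to each group that is removed. The following lemma bounds these weights by the penalty and the gradient before the step.

**Lemma 3.1** *Consider one group. Let $u^+\in\operatorname{prox}(u-tg)$, $d=u^+-u$ and*
$$D=\phi(\|u\|)-\phi(\|u^+\|)-\langle g,d\rangle.$$
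*Then $D\ge\chi\|d\|^2/(2t)$. Moreover, there is $w\in[0,1]$, equal to $1$ if $u^+\ne0$, such that*
$$\chi\|d\|^2\le2twD,\qquad w\theta\le\phi(\|u\|)+\frac t2w\|g\|^2.\tag{3.1}$$

*Proof* Comparing $u^+$ with $u$ in the proximal problem gives $D\ge\|d\|^2/(2t)$. If $\phi$ is convex, that problem is $1/t$-strongly convex, which adds another $\|d\|^2/(2t)$.

Put $v=u-tg$. If $\|v\|\ge\tau$, take $w=1$ and apply Lemma 2.3(iii). Otherwise $u^+=0$. If also $u=0$, take $w=0$.

In the remaining case, set
$$r=\|u\|>0,\qquad\gamma=\frac{t\langle g,u\rangle}r,\qquad R=\tau+\gamma.$$
Since $r-\gamma=\langle v,u\rangle/r<\tau$, we have $R>r$. Take $w=r/R$. By (2.1),
$$tD=t\phi(r)+\gamma r\ge r\Big(R-\frac{2-\chi}2r\Big)\ge\frac\chi2rR.$$
As $\|d\|=r$, this is the first inequality in (3.1). Using (2.1) and $|\gamma|\le t\|g\|$, we also obtain
$$\frac{t\phi(r)}w+\frac{t^2\|g\|^2}2\ge R\Big(\tau-\frac r2\Big)+\frac{(R-\tau)^2}2=\frac{\tau^2}2+\frac{R(R-r)}2\ge t\theta.$$
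This is the second inequality. □

Fix $\Delta>0$ and integers $s_1,s_2\ge1$. Our step size condition is

$$t_\nu L_\nu(s_\nu)<\chi_\nu,\qquad t_\nu L_\nu(s_\nu)\,\Delta<s_\nu\theta_\nu\qquad(\nu=1,2).\tag{3.2}$$

It implies $\theta_\nu>0$, and it reduces to (1.4) for problem (1.2). Define

$$\sigma_\nu:=\max\Big\{s_\nu,\frac\Delta{\theta_\nu}\Big\},\qquad\rho_\nu:=\frac{\chi_\nu}{2t_\nu}-\frac{\sigma_\nu L_\nu(s_\nu)}{2s_\nu},\qquad\rho:=\min\{\rho_1,\rho_2\}.$$

By (3.2), $\rho>0$. Let $\Sigma$ be the set of $(x,y)$ such that $x$ is $\sigma_1$-sparse and $y$ is $\sigma_2$-sparse.

**Theorem 3.2** *Suppose that (3.2) holds and $F(z)-\underline f\le\Delta$. Let $z^+$ be obtained from $z$ by a step in block $\nu$. Then the updated block is $\sigma_\nu$-sparse, and*
$$F(z^+)\le F(z)-\rho_\nu\|z^+-z\|^2.$$

*Proof* Write $L=L(s)$, and let $g$ and $d$ be the partial gradient and the change of the block. Let $w_i,D_i$ be given by Lemma 3.1 for its groups, and put $W=\sum_iw_i$.

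We first show that $W\le\sigma$. Suppose that $W>\sigma$. The weights $sw_i/W$ lie in $[0,1]$ and sum to $s$. Sum the second inequality in (3.1) and apply Lemma 2.2(ii):
$$W\theta\le P(z)+\frac{WtL}s\big(f(z)-\underline f\big)\le\max\Big\{\Delta,\frac{WtL\Delta}s\Big\}.$$
The last step holds because $P(z)$ and $f(z)-\underline f$ are nonnegative with sum at most $\Delta$. However, $\Delta\le\sigma\theta<W\theta$, and $WtL\Delta/s<W\theta$ by (3.2). This contradiction proves $W\le\sigma$. Every nonzero group of the updated block has weight one, so the sparsity claim follows.

Now apply Lemma 2.2(i) with the weights $sw_i/\sigma$. By the first inequality in (3.1), $d_{(i)}=0$ whenever $w_i=0$, and
$$f(z^+)\le f(z)+\langle g,d\rangle+\frac{\sigma L}{2s}\sum_{w_i>0}\frac{\|d_{(i)}\|^2}{w_i}\le f(z)+\langle g,d\rangle+\frac{\sigma tL}{\chi s}\sum_iD_i.$$
Adding the penalties gives
$$F(z^+)\le F(z)-\Big(1-\frac{\sigma tL}{\chi s}\Big)\sum_iD_i.$$
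The factor in parentheses is positive by (3.2), and $\sum_iD_i\ge\chi\|d\|^2/(2t)$. □

The next notion is the penalized form of the $L$-stationarity of [5].

**Definition 3.3** A point $z$ is *$(t_1,t_2)$-stationary* if, for each block, leaving it unchanged is an admissible block step at $z$.

**Theorem 3.4** (i) *If $z$ is $(t_1,t_2)$-stationary, then $0\in\widehat\partial F(z)$. For problem (1.2), $z$ is therefore d-stationary, that is, all directional derivatives of $F$ at $z$ are nonnegative.*

(ii) *Suppose that (3.2) holds and $F(z)-\underline f\le\Delta$. If $z$ is a global minimizer of $F$, then it is $(t_1,t_2)$-stationary. If $z$ is $(t_1,t_2)$-stationary, then $z\in\Sigma$.*

*Proof* (i). Optimality in the proximal problems gives, for every $h=(h_x,h_y)$,
$$P(z+h)-P(z)+\langle\nabla f(z),h\rangle\ge-\frac{\|h_x\|^2}{2t_1}-\frac{\|h_y\|^2}{2t_2}.\tag{3.3}$$
Hence $F(z+h)\ge F(z)-o(\|h\|)$.

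(ii). By Theorem 3.2, no block step can move a global minimizer. The blocks of a stationary point are outputs of block steps at that point, so the same theorem gives their sparsity. □

Inequality (3.3) is equivalent to stationarity, so stationarity becomes more restrictive as the step sizes increase. We will quantify this with the next lemma. Related comparison inequalities for thresholding maps appear in [13, 16].

**Lemma 3.5** *Consider one group. Let $u^+\in\operatorname{prox}(v)$, $\tilde g=(u^+-v)/t$ and $\kappa\ge1$. For every $u$, with $h=u-u^+$,*
$$\langle\tilde g,h\rangle+\frac{\|h\|^2}{2\kappa t}\ge\frac1\kappa\phi(\|u^+\|)-\kappa\phi(\|u\|).$$

*Proof* For every $h'$, optimality of $u^+$ gives
$$\langle\tilde g,h'\rangle+\frac{\|h'\|^2}{2t}\ge\phi(\|u^+\|)-\phi(\|u^++h'\|).\tag{3.4}$$

If $\|u\|\ge\|u^+\|$, take $h'=h/\kappa$, so that $\|u^++h'\|\le\|u\|$. Multiplying (3.4) by $\kappa$ bounds the left side of the claim below by $\kappa[\phi(\|u^+\|)-\phi(\|u\|)]$.

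If $\|u\|<\|u^+\|$, then $\langle u^+,h\rangle<0$. By Lemma 2.3(i), $\tilde g$ is a nonpositive multiple of $u^+$, so $\langle\tilde g,h\rangle\ge0$. Taking $h'=h$ and dividing (3.4) by $\kappa$ gives the lower bound $[\phi(\|u^+\|)-\phi(\|u\|)]/\kappa$.

Both bounds imply the claim, since $\phi\ge0$ and $\kappa\ge1$. □

## 4 Equivalence of problem (1.1) and problem (1.2)

The equivalence in [20, Theorem 4.1] assumes that $\nabla f$ is bounded on the whole space, which excludes least squares. We use a curvature condition instead. Its threshold is known for least squares with scalar groups [17], and other data terms are treated in [10]. We include a short proof for the present setting.

**Theorem 4.1** *If $2\alpha_\nu^2L_\nu(1)<\lambda_\nu$ for $\nu=1,2$, then problems (1.1) and (1.2) have the same optimal value and the same global minimizers.*

*Proof* Let $F$ be the objective of (1.2), so that $F\le F_0$. Put $t'_\nu=2\alpha_\nu^2/\lambda_\nu$. Starting from any $z$, update each group once, one at a time, by a proximal gradient step of size $t'_\nu$. By Lemma 2.2(i) with $s=1$ and Lemma 3.1, an update $d$ lowers $F$ by at least $\frac12(1/t'_\nu-L_\nu(1))\|d\|^2$, and this coefficient is positive.

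By (2.3), every nonzero group of the resulting point $z'$ has norm at least $2\alpha_\nu$. Thus $F_0(z')=F(z')\le F(z)$, with strict inequality unless $z'=z$. It follows that $\inf F_0=\inf F$ and that every minimizer of $F$ minimizes $F_0$. The converse follows from $F\le F_0$. □

**Remark 4.2** Suppose that (1.4) holds and $t_\nu\lambda_\nu\ge2\alpha_\nu^2$ for $\nu=1,2$. Then Theorem 4.1 applies, because $L_\nu(1)\le L_\nu(s_\nu)<1/t_\nu$. Moreover, by (2.3), $F=F_0$ at every $(t_1,t_2)$-stationary point and at every APG iterate after the initial one.

## 5 Alternating proximal gradient algorithm with large step sizes

### 5.1 Scheme of the APG algorithm

The algorithm is that of [20], and is an instance of the PALM scheme [8].

**Algorithm 1** (APG)

- **Initialize:** Choose $t_1,t_2>0$ and $z^0=(x^0,y^0)$.
- **Step 1.** Obtain $x^{k+1}$ by a step of size $t_1$ in the block $x$ at $(x^k,y^k)$.
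- **Step 2.** Obtain $y^{k+1}$ by a step of size $t_2$ in the block $y$ at $(x^{k+1},y^k)$. Increase $k$ and return to Step 1.

When the proximal map has several values, any of them may be chosen.

### 5.2 Convergence analysis

**Assumption 5.1**

(i) The set $\Omega=\{z:F(z)\le F(z^0)\}$ is bounded, and $F(z^0)-\underline f\le\Delta$.

(ii) On bounded sets, $\nabla_xf$ is Lipschitz in $(x,y)$, and $\nabla_yf$ is Lipschitz in $y$ uniformly in $x$.

(iii) Condition (3.2) holds for some integers $s_1,s_2\ge1$.

The constants in (ii) place no restriction on the step sizes.

**Lemma 5.2** *Under Assumption 5.1, all $z^k$ and $(x^{k+1},y^k)$ lie in $\Omega$, and they lie in $\Sigma$ for $k\ge1$. Moreover,*
$$\rho\|z^{k+1}-z^k\|^2\le F(z^k)-F(z^{k+1}),\qquad\sum_{k\ge0}\|z^{k+1}-z^k\|^2\le\frac\Delta\rho.\tag{5.1}$$

*Proof* Apply Theorem 3.2 to the successive block steps. None of them increases $F$, so the hypothesis of that theorem persists by induction. The second estimate follows from the first by summation, since $F\ge\underline f$. □

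**Theorem 5.3** *Suppose that Assumption 5.1 holds, and let $\{z^k\}$ be generated by Algorithm 1.*

(i) *Every cluster point of $\{z^k\}$ is $(t_1,t_2)$-stationary and belongs to $\Sigma$.*

(ii) *If $F$ has the KŁ property at one cluster point $z^*$, then*
$$\sum_{k=0}^\infty\|z^{k+1}-z^k\|<\infty\qquad\text{and}\qquad z^k\to z^*.$$
*For problem (1.2), the limit is a d-stationary point.*

*Proof* (i). Let $z^{k_j}\to z^*$. By (5.1), also $z^{k_j-1}\to z^*$. Hence
$$v^j:=x^{k_j-1}-t_1\nabla_xf(z^{k_j-1})\to v^*:=x^*-t_1\nabla_xf(z^*).$$
For every $x$,
$$P_1(x^{k_j})+\frac{\|x^{k_j}-v^j\|^2}{2t_1}\le P_1(x)+\frac{\|x-v^j\|^2}{2t_1}.$$
Taking $x=x^*$ and using lower semicontinuity gives $P_1(x^{k_j})\to P_1(x^*)$. Passing to the limit for general $x$ then shows that $x^*$ solves the proximal problem at $v^*$. The same argument applies to $y$. Thus $z^*$ is stationary and $F(z^{k_j})\to F(z^*)$. Theorem 3.4(ii) gives $z^*\in\Sigma$.

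(ii). Define
$$\tilde g^{k+1}:=\Big(\nabla_xf(z^k)+\frac{x^{k+1}-x^k}{t_1},\ \nabla_yf(x^{k+1},y^k)+\frac{y^{k+1}-y^k}{t_2}\Big),\qquad q^{k+1}:=\nabla f(z^{k+1})-\tilde g^{k+1}.\tag{5.2}$$
Optimality of the block steps gives $-\tilde g^{k+1}\in\widehat\partial P(z^{k+1})$, so $q^{k+1}\in\partial F(z^{k+1})$. All points in (5.2) lie in the bounded set $\Omega$. Assumption 5.1(ii) therefore gives $\|q^{k+1}\|\le b\|z^{k+1}-z^k\|$ for some $b$. Together with (5.1) and the proof of (i), this verifies the hypotheses of Lemma 2.5. The last assertion follows from Theorem 3.4(i). □

**Remark 5.4** Theorem 5.3 contains [20, Theorem 5.8]. Under the assumptions there, $f$ is coercive, Assumption 5.1(ii) holds globally, and $t_\nu L_\nu(s)\le t_\nu L_\nu<1$ for every $s$. So (3.2) holds for any $s_\nu\ge\Delta/\theta_\nu$. A d-stationary point is critical in the sense of that paper by [20, Theorem 3.5].

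If $f$ also has positive curvature on sparse vectors, the larger steps give a global guarantee.

**Theorem 5.5** *Suppose that Assumption 5.1 holds. Suppose that there are $\ell,\bar L>0$ such that, for all $z,z'\in\Sigma$ and $h\in\Sigma-\Sigma$,*
$$f(z')\ge f(z)+\langle\nabla f(z),z'-z\rangle+\frac\ell2\|z'-z\|^2,\qquad|\langle\nabla f(z')-\nabla f(z),h\rangle|\le\bar L\|z'-z\|\|h\|.\tag{5.3}$$
*Let $\underline t=\min\{t_1,t_2\}$, choose $\kappa\ge1$ with $\eta:=\ell-1/(\kappa\underline t)>0$, and put*
$$K=2\bar L+\frac1{\underline t},\qquad C=\frac{\kappa K^2}{2\eta\rho}.$$
*Then, for all $k\ge1$,*
$$F(z^k)-\underline f\le\kappa^2(\min F-\underline f)+\Big(\frac C{1+C}\Big)^{k-1}\Delta.$$

*Proof* A global minimizer $\bar z$ exists because $F$ is lower semicontinuous and $\Omega$ is bounded. By Theorem 3.4(ii), $\bar z\in\Sigma$. Fix $k\ge1$, and put $h=\bar z-z^{k+1}$ and $d=z^{k+1}-z^k$.

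Summing Lemma 3.5 over all groups, with $\tilde g^{k+1}$ from (5.2), gives
$$\langle\tilde g^{k+1},h\rangle+\frac{\|h\|^2}{2\kappa\underline t}\ge\frac1\kappa P(z^{k+1})-\kappa P(\bar z).$$
The vectors $(h_x,0)$ and $(0,h_y)$ belong to $\Sigma-\Sigma$. So Lemma 5.2 and (5.3) give $|\langle q^{k+1},h\rangle|\le K\|d\|\|h\|$. The first inequality in (5.3) now yields
$$f(\bar z)+\kappa P(\bar z)\ge f(z^{k+1})+\frac1\kappa P(z^{k+1})+\frac\eta2\|h\|^2-K\|d\|\|h\|.$$
The last two terms sum to at least $-K^2\|d\|^2/(2\eta)$.

Write $E_k=F(z^k)-\underline f$ and $E_*=\min F-\underline f$. Since $f\ge\underline f$ and $\kappa\ge1$, we obtain
$$\frac{E_{k+1}}\kappa\le\kappa E_*+\frac{K^2}{2\eta}\|d\|^2.$$
By (5.1), $E_{k+1}-\kappa^2E_*\le C(E_k-E_{k+1})$. Equivalently,
$$E_{k+1}-\kappa^2E_*\le\frac C{1+C}(E_k-\kappa^2E_*).$$
The result follows by induction from $E_1\le\Delta$. □

### 5.3 Sharpness of the step size condition

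We state the results for the block $x$. They apply to $y$ by taking groups of size one.

**Theorem 5.6** *Consider problem (1.2), with any fixed $\lambda_\nu,\alpha_\nu,t_\nu>0$.*

(i) *Let $s\ge1$ and $L,\Delta>0$ satisfy $t_1L\Delta>s\theta_1$. For all large $n$, there is a strongly convex quadratic $f$ with $L_1(s)\le L$ and $F(0)-\underline f\le\Delta$ for which every APG sequence starting at $0$ is unbounded.*

(ii) *For every $\beta>1$, there is a strongly convex quadratic $f$ with $t_1L_1(s)\le\beta$ for all $s$ for which APG has a cycle of period two.*

(iii) *Let $A,B$ be any matrices, and let $f=\frac12\|Ax+By-c\|^2$. If $t_1L_1(s)>2$ and $\Delta>s\lambda_1$, then there are $c$ and $z^0$ with $F(z^0)\le\Delta$ and $F(z^1)>F(z^0)$.*

*Proof* We omit the index $1$.

(i). Put $b=\sqrt{2\Delta}$. The hypothesis says that $tb\sqrt{L/s}>\tau$. Choose $a>0$ and $\varepsilon\in(0,1/t]$ with $tab>\tau$ and $sa^2+\varepsilon\le L$. Let
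$$f(x,y)=\frac12\Big(a\sum_{i=1}^nx_i-b\Big)^2+\frac\varepsilon2(\|x\|^2+\|y\|^2).$$
Then $L_1(s)\le L$, $f\ge0$ and $F(0)=\Delta$.

Put $\xi_k=a\sum_ix_i^k-b$. By (2.3),
$$x_i^{k+1}=(1-t\varepsilon)x_i^k-ta\xi_k+e_i^k,\qquad|e_i^k|\le\tau.$$
Hence $\xi_{k+1}=(1-t\varepsilon)\xi_k-t\varepsilon b-nta^2\xi_k+a\sum_ie_i^k$. If $|\xi_k|\ge b$, then
$$|\xi_{k+1}|\ge\big[na(ta-\tau/b)-2\big]|\xi_k|.$$
The bracket is at least $2$ for large $n$. Since $\xi_0=-b$, we get $|\xi_k|\ge2^kb$.

(ii). Take $n=1$ and $0<\varepsilon<\bar\tau$. Put $v_\pm=\bar\tau\pm\varepsilon$. By (2.3), $\operatorname{prox}(v_\pm)$ are single points $x_\pm$, and $x_+-x_-\ge\tau$. Let $h$ be a quadratic for which the affine map $x\mapsto x-th'(x)$ sends $x_-$ to $v_+$ and $x_+$ to $v_-$. Then
$$1<th''=1+\frac{2\varepsilon}{x_+-x_-}\le1+\frac{2\varepsilon}\tau,$$
which is at most $\beta$ for small $\varepsilon$. For $f(x,y)=h(x)+\frac\varepsilon2\|y\|^2$, APG alternates between $(x_-,0)$ and $(x_+,0)$.

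(iii). Let $u$ be an $s$-sparse unit vector with $\|Au\|^2=L(s)$, and let $S$ be its support. Then $(A^\top Au)_S=L(s)u_S$. Take $R>\bar\tau$, $\bar x=R\mathbf 1_S$, $c=A\bar x$ and $z^0=(\bar x+\varepsilon u,0)$. For small $\varepsilon>0$, (2.3) gives
$$z^1=\big(\bar x+\varepsilon(1-tL(s))u,\ 0\big).$$
The penalty equals $\lambda|S|$ at both points. The loss grows from $\varepsilon^2L(s)/2$ by the factor $(1-tL(s))^2>1$. Also $F(z^0)\le\Delta$ for small $\varepsilon$. □

**Remark 5.7** In (i) and (ii), $F$ is semialgebraic and coercive, and the block $y$ satisfies (1.4) when $\varepsilon$ is small. Part (i) permits $t_1L<1$. In part (ii), the second inequality of (1.4) holds for large $s$. Thus each inequality is sharp while all other hypotheses hold. We do not decide the cases of equality.

Part (iii) concerns each individual matrix. If $\theta_1=\lambda_1$ and $s\lambda_1<\Delta\le(s+1)\lambda_1$, then (1.4) admits $t_1<s/((s+1)L_1(s))$, while descent can fail for every $t_1>2/L_1(s)$. In this regime our bound is within the factor $2(s+1)/s$ of the best descent guarantee for that matrix.

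## 6 Application to least squares

Consider problem (1.2) with the loss used in the experiments of [20],
$$f(x,y)=\tfrac12\|Ax+By-c\|^2.$$
Let $M=[A\ B]$ have $p$ rows, and let every group of $y$ have size at most $\bar m$. Fix $\delta\in(0,1/10]$ and $\Delta>0$, and set
$$t_1=t_2=\frac1{1+2\delta},\qquad s_\nu=\lceil\Delta/\theta_\nu\rceil.$$

**Theorem 6.1** *Let $M$ have independent $N(0,1/p)$ entries, where*
$$p\ge288\,\delta^{-2}\big[s_1(1+\log n)+s_2(\bar m+\log J)\big].$$
*With probability at least $1-2e^{-p\delta^2/144}$, the following holds for all $c$ and $z^0$ with $F(z^0)\le\Delta$. The APG sequence has finite length, converges to a d-stationary point, and satisfies*
$$F(z^k)\le(1+10\delta)\min F+\omega^{k-1}\Delta\qquad(k\ge1),\tag{6.1}$$
*where $\omega\in(0,1)$ depends only on $\delta$. If $t_\nu\lambda_\nu\ge2\alpha_\nu^2$ for $\nu=1,2$, then (6.1) also holds with $F_0$ in place of $F$.*

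*Proof* By [9, Theorem II.13], the singular values of a fixed submatrix with $r\le p$ columns lie within $\sqrt{r/p}+\xi$ of $1$, except with probability at most $2e^{-p\xi^2/2}$. Take $\xi=\delta/6$. The supports with at most $2s_1$ entries and $2s_2$ groups are contained in at most $n^{2s_1}J^{2s_2}$ maximal ones, and each has $\sqrt{r/p}\le\delta/6$. A union bound gives, with the stated probability,
$$(1-\delta)\|z\|^2\le\|Mz\|^2\le(1+\delta)\|z\|^2\tag{6.2}$$
for all $z$ with such a support.

Assume (6.2). Then $L_\nu(s_\nu)\le1+\delta$, so (3.2) holds with $\sigma_\nu=s_\nu$ and $\rho\ge\delta/2$. A point of $\Omega$ has at most $\Delta/\lambda_\nu\le s_\nu$ groups of norm above $\alpha_\nu$ in block $\nu$. Its other groups and its residual are bounded, so (6.2) shows that $\Omega$ is bounded. Since $F$ is semialgebraic, Theorem 5.3 applies.

Theorem 5.5 applies with $\ell=1-\delta$, $\bar L=1+\delta$ and $\kappa=1+4\delta>(1+2\delta)/(1-\delta)$. As $\kappa^2\le1+10\delta$ and $\underline f\ge0$, it gives (6.1). The last assertion follows from Remark 4.2. □

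Under (6.2), $\|A\|^2\ge\|A\|_F^2/p\ge(1-\delta)n/p$. The condition of [20] therefore requires $t_1<p/((1-\delta)n)$, and likewise $t_2<p/((1-\delta)m)$. For fixed $s_\nu$, $\bar m$ and $\delta$, Theorem 6.1 allows $n$ and $m$ to be exponential in $p$. The next example shows that the step size also affects the quality of the limit.

**Example 6.2** Assume (6.2). Suppose that $\alpha_\nu^2\le\lambda_\nu^2/(3\Delta)$, $n\ge2p\Delta/\lambda_1$ and $m\ge2p\Delta/\lambda_2$. Let $c$ be a multiple of one column of $A$ with $\frac12\|c\|^2=\Delta$, and let $z^0=0$. Then $\min F\le\lambda_1$.

Every group of $\nabla f(0)$ has squared norm at most $2(1+\delta)\Delta$. For all step sizes allowed in [20], this is less than $(\tau_\nu/t_\nu)^2=\min\{2\lambda_\nu/t_\nu,\lambda_\nu^2/\alpha_\nu^2\}$. With those steps APG stays at $0$, where $F=\Delta$. With the steps of Theorem 6.1, it converges to a point where $F\le(1+10\delta)\lambda_1$. The ratio $\Delta/\lambda_1$ can be arbitrarily large.

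**Example 6.3** The proofs remain valid when the block $y$ is absent. For the lasso $\frac12\|Ax-c\|^2+\mu\|x\|_1$, we have $\chi=2$ and $\theta=t\mu^2/2$. By Theorem 5.3, iterative soft thresholding from $x^0=0$ converges to a minimizer for every
$$0<t<\frac2{L(s)},\qquad\text{provided that}\qquad L(s)\|c\|^2<s\mu^2.$$
An upper bound for $L(s)$ suffices here. For unit columns whose pairwise inner products are at most $\gamma$ in modulus, Gershgorin's theorem gives $L(s)\le1+(s-1)\gamma$.

## 7 Conclusion

We extended the whole sequence convergence theorem for the APG algorithm to step sizes determined by sparse Lipschitz constants. The initial objective value bounds a weighted count of the groups changed by each step, and this count determines the relevant curvature. For the Capped-$\ell_1$ model, the resulting condition is sharp apart from the cases of equality. Under restricted strong convexity, the larger steps also give a dimension-free linear rate toward an explicit multiple of the global minimum. In the exact relaxation regime of Remark 4.2, this bound applies to the original problem (1.1).

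## References

1. Ablin, P., Moreau, T., Massias, M., Gramfort, A.: Learning step sizes for unfolded sparse coding. Advances in Neural Information Processing Systems, 2019, 32.
2. Agarwal, A., Negahban, S., Wainwright, M.J.: Fast global convergence of gradient methods for high-dimensional statistical recovery. The Annals of Statistics, 2012, 40(5): 2452-2482.
3. Argyriou, A., Foygel, R., Srebro, N.: Sparse prediction with the $k$-support norm. Advances in Neural Information Processing Systems, 2012, 25.
4. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods. Mathematical Programming, 2013, 137: 91-129.
5. Beck, A., Eldar, Y.C.: Sparsity constrained nonlinear optimization: optimality conditions and algorithms. SIAM Journal on Optimization, 2013, 23(3): 1480-1509.
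6. Bian, W., Chen, X.: A smoothing proximal gradient algorithm for nonsmooth convex regression with cardinality penalty. SIAM Journal on Numerical Analysis, 2020, 58(1): 858-883.
7. Blumensath, T., Davies, M.E.: Iterative thresholding for sparse approximations. Journal of Fourier Analysis and Applications, 2008, 14: 629-654.
8. Bolte, J., Sabach, S., Teboulle, M.: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Mathematical Programming, 2014, 146: 459-494.
9. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, Vol. I, 2001: 317-366.
10. Essafri, M., Calatroni, L., Soubies, E.: Exact continuous relaxations of $\ell_0$-regularized criteria with non-quadratic data terms. arXiv:2402.06483, 2024.
11. Jain, P., Tewari, A., Kar, P.: On iterative hard thresholding methods for high-dimensional M-estimation. Advances in Neural Information Processing Systems, 2014, 27.
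12. Jia, X., Kanzow, C., Mehlitz, P.: Convergence analysis of the proximal gradient method in the presence of the Kurdyka-Łojasiewicz property without global Lipschitz assumptions. SIAM Journal on Optimization, 2023, 33(4): 3038-3056.
13. Liu, H., Barber, R.F.: Between hard and soft thresholding: optimal iterative thresholding algorithms. Information and Inference, 2020, 9(4): 899-933.
14. Loh, P.L., Wainwright, M.J.: Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. Journal of Machine Learning Research, 2015, 16: 559-616.
15. McDonald, A.M., Pontil, M., Stamos, D.: New perspectives on $k$-support and cluster norms. Journal of Machine Learning Research, 2016, 17(155): 1-38.
16. She, Y.: On the finite-sample analysis of Θ-estimators. Electronic Journal of Statistics, 2016, 10(2): 1874-1895.
17. Soubies, E., Blanc-Féraud, L., Aubert, G.: A unified view of exact continuous penalties for $\ell_2$-$\ell_0$ minimization. SIAM Journal on Optimization, 2017, 27(3): 2034-2060.
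18. Takbiri, R.: Demixing sparse signals from nonlinear observations using generalized non-convex regularization. arXiv:2607.10618, 2026.
19. Wang, Z., Liu, H., Zhang, T.: Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. The Annals of Statistics, 2014, 42(6): 2164-2201.
20. Wu, Q., Peng, D., Zhang, X.: Continuous exact relaxation and alternating proximal gradient algorithm for partial sparse and partial group sparse optimization problems. Optimization Online, 2023.
21. Xiao, L., Zhang, T.: A proximal-gradient homotopy method for the sparse least-squares problem. SIAM Journal on Optimization, 2013, 23(2): 1062-1091.
22. Zhang, C.H., Zhang, T.: A general theory of concave regularization for high-dimensional sparse estimation problems. Statistical Science, 2012, 27(4): 576-593.
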